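# A SHORT PROOF OF CONVERGENCE FOR TWO SELF-ADAPTIVE ALGORITHMS FOR THE SPLIT COMMON NULL POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give a short, self-contained proof of the weak and strong convergence theorems of Dilshad, Akram and Ahmad for a consistent split common null point problem with maximal monotone operators in real Hilbert spaces. Strong convergence holds whenever the anchoring parameters lie in $(0,1)$, tend to zero and are not summable. Its proof needs no preliminary bound on the iterates, no case distinction and no auxiliary lemma on real sequences. We use the step size that appears in the original proofs, with no restriction on the bounded linear operator $A$. The step size printed in the original algorithms is different: for it we prove both theorems when $\|A\|<\sqrt2$, and show by an example that this bound cannot be raised.

*Keywords and phrases:* Split common null point problem, self-adaptive step size, Halpern iteration, resolvent, convergence.

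## 1. Introduction

In a split problem one seeks a solution of one problem whose image under a linear map solves another. The first example was the split feasibility problem of Censor and Elfving [6]. Let $H_1,H_2$ be real Hilbert spaces, let $B_i:H_i\to2^{H_i}$ $(i=1,2)$ be maximal monotone, and let $A:H_1\to H_2$ be bounded and linear. Byrne et al. [4] introduced the split common null point problem (in short, $S_pCNPP$):

$$\text{find } x^*\in H_1 \text{ such that } 0\in B_1(x^*)\ \text{ and }\ 0\in B_2(Ax^*). \tag{1.1}$$

Fix $\lambda>0$ and write $J_i=(I+\lambda B_i)^{-1}$. The basic iteration of [4] is

$$x_{n+1}=J_1\big(x_n-\gamma A^*(I-J_2)Ax_n\big),\qquad 0<\gamma<2/\|A\|^2,$$

so it requires an estimate of $\|A\|$. López et al. [12] removed this requirement for split feasibility problems, and Wang [15] did so for split common fixed point problems. For (1.1), Dilshad et al. [9] used the direction and step size

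$$u_n=(I-J_1)x_n+A^*(I-J_2)Ax_n,\qquad \gamma_n=\frac{\|(I-J_1)x_n\|^2+\|(I-J_2)Ax_n\|^2}{\|u_n\|^2}. \tag{1.2}$$

Assuming that (1.1) has a solution, they proved weak convergence of $x_{n+1}=x_n-\gamma_nu_n$. They also proved strong convergence of the corresponding Halpern iteration [10], with anchor $u$ and parameters $\alpha_n\to0$ satisfying $\sum\alpha_n=\infty$.

Formula (1.2) is the step size used in the proofs of [9]; see (2.5) and (2.6) there. The displayed algorithms of [9] have $\|A^*(I-J_2)Ax_n\|^2$ in the numerator instead, and the second one has a stray $x^*$ for $x_n$ in the denominator. The extra $A^*$ must be regarded as a misprint, because it makes both theorems false in general (Example 2.1). Corollary 2.1 covers the printed numerator when $\|A\|<\sqrt2$.

The difficulty in the strong convergence theorem is that the distance from $x_n$ to the intended limit $p$ need not decrease. The proofs known to us first bound the iterates and then estimate $\langle u-p,x_{n+1}-p\rangle$ along a specially chosen subsequence. In [9], an upper limit is shown to be finite, a subsequence attaining it is selected, its weak cluster points are transferred from $x_{n_k}$ to $x_{n_k+1}$, and Xu's lemma [16] is applied. The usual alternative is the two-case argument of Maingé [13], either written out as in [7] or contained in a lemma on sequences such as those of Saejung and Yotkaew [14] and He and Yang [11]. The recent finite-dimensional treatment of Barros et al. [1] uses a related lemma on oscillating sequences.

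We avoid these steps by expanding $\|x_{n+1}-p\|^2$ exactly and keeping the negative term that measures the distance to the anchor. If the desired one-step estimate failed infinitely often, that term would bound the offending iterates, and a weak cluster point of them would be a solution closer to $u$ than the nearest one.

We have not seen this argument used for these iterations, but its ingredients have precedents. Dividing the residual by $\alpha_n$ is already done in [9]. Cominetti, Peypouquet and Sorin [8] use a similar comparison with a Tikhonov-penalized value for subgradient flows. The product space below is taken from [4, Section 3.2], and Lemma 2.1 is in substance a known property of extrapolated Landweber operators; see Cegielski, Reich and Zalas [5]. The proof of weak convergence is a variant of the classical argument for Fejér monotone sequences [2]. None of these results is assumed here.

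We use only the following textbook facts; see [3]. Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. In a Hilbert space, bounded sequences have weakly convergent subsequences, the norm is weakly lower semicontinuous, and every point $x$ has a unique nearest point $P_Cx$ in a nonempty closed convex set $C$. For real $\alpha$,

$$\|\alpha v+(1-\alpha)w\|^2=\alpha\|v\|^2+(1-\alpha)\|w\|^2-\alpha(1-\alpha)\|v-w\|^2. \tag{1.3}$$

The resolvent $J_i$ is single-valued and everywhere defined, and its fixed point set is the closed convex set $B_i^{-1}(0)$. Since $(I-J_i)v\in\lambda B_i(J_iv)$, monotonicity gives

$$\|(I-J_i)v-(I-J_i)w\|^2\le\langle (I-J_i)v-(I-J_i)w,\;v-w\rangle,\qquad v,w\in H_i. \tag{1.4}$$

## 2. Main results

Throughout, the solution set $\Pi$ of (1.1) is assumed to be nonempty, as in [9]. It is closed and convex. Define $L,R:H_1\to H_1\times H_2$ by

$$Lx=(x,Ax),\qquad Rx=\big((I-J_1)x,\;(I-J_2)Ax\big).$$

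Then $\Pi=\{x:Rx=0\}$ and $\|L\|^2\le1+\|A\|^2$. Adding the two inequalities (1.4) gives

$$\|Rx-Rz\|^2\le\langle Rx-Rz,\;L(x-z)\rangle,\qquad x,z\in H_1. \tag{2.1}$$

Let $\{x_n\}$ be any sequence in $H_1$. In (1.2) we have $u_n=L^*Rx_n$, so (2.1) yields

$$\|Rx_n\|^2\le\langle u_n,x_n-z\rangle,\qquad z\in\Pi. \tag{2.2}$$

In particular, $u_n=0$ if and only if $x_n\in\Pi$. The algorithms of [9] stop at such a point. We put $\gamma_n=1$ there and continue, so that the sequences are always infinite. In all cases,

$$\gamma_n\|u_n\|^2=\|Rx_n\|^2,\qquad \gamma_n\ge\frac1{1+\|A\|^2}. \tag{2.3}$$

Set

$$y_n=x_n-\gamma_nu_n,\qquad e_n=\gamma_n\|Rx_n\|^2=\|x_n-y_n\|^2 .$$

LEMMA 2.1. *The following hold.*

(i) $\|y_n-z\|^2\le\|x_n-z\|^2-e_n$ *for all $z\in\Pi$ and all $n$.*

(ii) *If $e_n\to0$ and $y_n\rightharpoonup z$ along some subsequence, then $z\in\Pi$.*

*Proof.* (i) By (2.2) and (2.3),

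$$\|y_n-z\|^2=\|x_n-z\|^2-2\gamma_n\langle u_n,x_n-z\rangle+\gamma_n^2\|u_n\|^2\le\|x_n-z\|^2-2e_n+e_n .$$

(ii) Along the subsequence, $x_n-y_n\to0$, so $x_n\rightharpoonup z$. Also $Rx_n\to0$, by the lower bound on $\gamma_n$. Put $x=x_n$ in (2.1). The left side tends to $\|Rz\|^2$. The right side tends to $0$, because $Rx_n-Rz$ converges strongly and $L(x_n-z)\rightharpoonup0$. Hence $Rz=0$. $\square$

ALGORITHM 2.1. *Choose $x_0\in H_1$. With $u_n$ and $\gamma_n$ as in (1.2), compute*

$$x_{n+1}=x_n-\gamma_nu_n .$$

THEOREM 2.1. *Let $B_1,B_2$ be maximal monotone, let $A$ be bounded and linear, and let $\Pi\ne\emptyset$. Then the sequence generated by Algorithm 2.1 converges weakly to a point $x^*\in\Pi$, and $P_\Pi x_n\to x^*$.*

*Proof.* Here $x_{n+1}=y_n$. By Lemma 2.1(i), $\|x_n-z\|$ is nonincreasing for every $z\in\Pi$, and $\sum e_n<\infty$. Hence $\{x_n\}$ is bounded, and $d_n=\operatorname{dist}(x_n,\Pi)$ decreases to a limit $d$.

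Let $x^*$ be any weak cluster point of $\{x_n\}$. By Lemma 2.1(ii), $x^*\in\Pi$. Put $p_n=P_\Pi x_n$. For $m\ge n$, since $\|x_m-x^*\|\ge d$,

$$d_n^2\ge\|x_m-p_n\|^2\ge d^2+2\langle x_m-x^*,x^*-p_n\rangle+\|x^*-p_n\|^2 .$$

Letting $m\to\infty$ along a subsequence with $x_m\rightharpoonup x^*$ gives $\|x^*-p_n\|^2\le d_n^2-d^2$. Thus $p_n\to x^*$. The bounded sequence $\{x_n\}$ therefore has only one weak cluster point, and so $x_n\rightharpoonup x^*$. $\square$

We turn to the anchored iteration and the main theorem.

ALGORITHM 2.2. *Choose $x_0,u\in H_1$ and $\{\alpha_n\}\subset(0,1)$. With $u_n$ and $\gamma_n$ as in (1.2), compute*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)(x_n-\gamma_nu_n).$$

THEOREM 2.2. *Let $B_1,B_2$ be maximal monotone, let $A$ be bounded and linear, and let $\Pi\ne\emptyset$. If $\alpha_n\to0$ and $\sum_{n=0}^\infty\alpha_n=\infty$, then the sequence generated by Algorithm 2.2 converges strongly to $p=P_\Pi u$.*

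*Proof.* Put $a_n=\|x_n-p\|^2$ and $\delta=\|u-p\|^2$. By (1.3) and Lemma 2.1(i),

$$\begin{aligned}a_{n+1}&=\alpha_n\delta+(1-\alpha_n)\|y_n-p\|^2-\alpha_n(1-\alpha_n)\|y_n-u\|^2\\&\le(1-\alpha_n)a_n+\alpha_n(\delta-c_n),\end{aligned} \tag{2.4}$$

where

$$c_n=(1-\alpha_n)\Big(\|y_n-u\|^2+\frac{e_n}{\alpha_n}\Big).$$

Fix $\varepsilon>0$, and suppose that $c_n<\delta-\varepsilon$ along a subsequence. Since $\alpha_n\to0$, along that subsequence

$$e_n\to0\qquad\text{and}\qquad\limsup\|y_n-u\|^2\le\delta-\varepsilon .$$

A further subsequence of $\{y_n\}$ then converges weakly to some $z$ with $\|z-u\|^2\le\delta-\varepsilon$. By Lemma 2.1(ii), $z\in\Pi$. This is impossible, as $p$ is the point of $\Pi$ nearest to $u$.

Hence there is $N$ such that $\delta-c_n\le\varepsilon$ for $n\ge N$. For these $n$, (2.4) gives $a_{n+1}-\varepsilon\le(1-\alpha_n)(a_n-\varepsilon)$, and so

$$a_{n+1}-\varepsilon\le(a_N-\varepsilon)\prod_{k=N}^n(1-\alpha_k).$$

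The product tends to $0$ because $\sum\alpha_k=\infty$. Thus $\limsup a_n\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to p$. $\square$

The proofs of both theorems are now complete. It remains to treat the step size printed in [9], namely

$$\tilde\gamma_n=\frac{\|(I-J_1)x_n\|^2+\|A^*(I-J_2)Ax_n\|^2}{\|u_n\|^2},$$

with $\tilde\gamma_n=1$ if $u_n=0$.

COROLLARY 2.1. *If $\|A\|<\sqrt2$, then Theorems 2.1 and 2.2 also hold with $\tilde\gamma_n$ in place of $\gamma_n$.*

*Proof.* Put $\theta=\max\{1,\|A\|^2\}<2$. Then $\tilde\gamma_n\|u_n\|^2\le\theta\|Rx_n\|^2$. Moreover $\tilde\gamma_n\ge1/2$, since $\|v+w\|^2\le2\|v\|^2+2\|w\|^2$. Redefine

$$y_n=x_n-\tilde\gamma_nu_n,\qquad e_n=(2-\theta)\tilde\gamma_n\|Rx_n\|^2 .$$

The expansion in the proof of Lemma 2.1(i) gives (i) again. We also have

$$\|x_n-y_n\|^2\le\frac{\theta e_n}{2-\theta},\qquad\|Rx_n\|^2\le\frac{2e_n}{2-\theta},$$

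so the proof of (ii) applies as well. The proofs of the two theorems use only (i), (ii) and $e_n\ge0$. $\square$

EXAMPLE 2.1. Let $H_1=H_2=\mathbb R$, $B_1=0$ and $Ax=tx$ with $t>0$. Let $B_2$ be the normal cone of $\{0\}$, so that $B_2(0)=\mathbb R$ and $B_2(x)=\emptyset$ for $x\ne0$. Then $J_1=I$, $J_2=0$, $\Pi=\{0\}$, $u_n=t^2x_n$ and $\tilde\gamma_n=1$. Take $x_0=1$ and use the printed step size $\tilde\gamma_n$.

(i) Algorithm 2.1 gives $x_n=(1-t^2)^n$, which diverges for every $t\ge\sqrt2$.

(ii) Algorithm 2.2 with $u=0$ and $\alpha_n=1/(n+2)$ gives $x_n=(1-t^2)^n/(n+1)$, which is unbounded for every $t>\sqrt2$.

So the constant $\sqrt2$ in Corollary 2.1 cannot be raised for either theorem. With the step size (1.2), both iterations give $x_1=0$ for every $t$.

## 3. Conclusions

For a consistent $S_pCNPP$ and the step size (1.2), both convergence theorems of [9] follow from inequality (2.1), with no restriction on $\|A\|$. The simplification in the strong convergence theorem comes from keeping the last term of (1.3). One weak compactness argument then gives the required estimate at every sufficiently large index, and boundedness of the iterates need not be proved beforehand. For the step size as printed in [9], the same proofs apply when $\|A\|<\sqrt2$, and both statements can fail when $\|A\|>\sqrt2$.
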